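# Learning languages from positive data and mixed queries: exact trade-offs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain and Kinber studied learning in the limit from positive data and a bounded number of subset, superset or equivalence queries. They proved that $n+1$ queries of one type are stronger than $n$, and they compared the types with each other. We let a learner use all three types, each with its own bound, and determine when one such budget can be simulated by another. For learners that receive arbitrary or least counterexamples, the answer is complete under every explanatory and behaviourally correct criterion with anomalies. For learners that receive only "yes" or "no", it covers all but finitely many comparisons for each budget. The trade-offs can be exponential: $n+1$ yes/no queries can do more than $2^n-1$ subset queries with least counterexamples, even if the latter learner may make finitely many errors in each conjecture, and this bound is optimal. Every separation persists when the simulating learner also receives any fixed number of counterexamples to its conjectures.

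## 1. Introduction

In Gold's model [5], a learner reads an enumeration of a language and must settle on a grammar for it (**Ex**-learning). In the behaviourally correct variant [3,11], the grammars may keep changing, provided that almost all are right (**Bc**-learning). The criterion $\mathbf{Bc}^*$ further tolerates finitely many errors in each grammar. Angluin [1] considered a learner that names a language and asks a teacher whether it is a subset of the target, a superset of it, or equal to it.

Jain and Kinber joined these sources of information, first by supplying negative counterexamples to conjectures [6], and then by allowing a bounded number of queries [7]. The hierarchy theorems of [7, Theorems 19 and 22] state that, for each type, $n+1$ queries without counterexamples can do more than $n$ queries with least counterexamples. Further theorems there separate the types of queries and of counterexamples, and show that one subset query can do more than any fixed number of counterexamples to conjectures. A sequel [8] compares these models with learning from short counterexamples. Recent work on query feedback, such as [10], concerns membership queries and language generation.

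Each query criterion in [7] uses one type of query, although several proofs there defeat a mixture of subset and equivalence queries. We consider learners with $s$ subset, $p$ superset and $e$ equivalence queries. Our main results, Theorems 4 and 5, give numerical conditions for one budget to be simulated by another. The comparisons between bounded query criteria in [7, Theorems 19(b), 22, 26, 29, 36(b), 37, 43, 56, 62 and 66] are instances in which each budget has at most one nonzero entry. To our knowledge, the following consequences are new.

- The subset hierarchy holds even against any fixed number of additional superset queries, equivalence queries and counterexamples to conjectures, all available together.
- Superset queries alone do not help a $\mathbf{Bc}^*$-learner [7, Theorem 57]. Nevertheless, simulating $s$ subset and $p$ superset yes/no queries takes exactly $2^p s$ subset queries.
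- The hierarchy of yes/no equivalence queries collapses in the presence of superset queries: one equivalence query and $2n$ superset queries simulate $n$ of them. No such collapse occurs for queries with counterexamples.

Several devices come from [7]: counting markers in pairs, spoiling equivalence queries by finite changes, removing cylinders, hiding cylinders behind the halting problem, shrinking an interval of candidates, absorbing wrong approximations into finitely many errors, and making a learner waste its counterexamples. The use of superset queries to decide arithmetical statements is known from work of Lange and Zilles [9]. Binary search for the size of an enumerable set is standard in the theory of bounded queries [4]. The main new arguments are the postponement of equivalence queries in Theorem 10 and the backtracking diagonalization in Theorem 18.

Section 2 fixes notation. Section 3 defines the model and states the main theorems. Section 4 contains the simulations, and Section 5 the tools for diagonalization. Sections 6 and 7 give the separations based on numbers of queries and on types of counterexamples. Section 8 adds counterexamples to conjectures, and Section 9 completes the proofs of the main theorems.

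## 2. Notation and preliminaries

We follow [12] for recursion theory. We write $N$ for the natural numbers, $W_i$ for the $i$-th r.e. set, and $W_{i,t}$ for its finite part enumerated in $t$ steps. The halting set is $K$, and $W_i^K$ is the $i$-th set r.e. in $K$. The finite set with canonical index $y$ is $D_y$. The pairing function $\langle\cdot,\cdot\rangle$ is increasing in both arguments, and $\mathrm{CYL}_i=\{\langle i,x\rangle\mid x\in N\}$. We put $[P,U]=\{L\mid P\subseteq L\subseteq U\}$.

A *text* for $L$ is an infinite sequence of numbers and pause symbols whose content, the set of numbers in it, is $L$. A finite sequence is *over* $Z$ if its content is a subset of $Z$.

For $a\in N$, we write $L=^aL'$ if the two sets differ in at most $a$ elements, and $L=^*L'$ if they differ finitely. A sequence of indices $\mathbf{Bc}^a$-*converges* to $L$ if $W_j=^aL$ for almost all its terms $j$. It $\mathbf{Ex}^a$-*converges* if it is also eventually constant. The superscript $0$ is omitted. Throughout, $J$ ranges over $\mathbf{Ex}^a$ and $\mathbf{Bc}^a$ with $a\in N\cup\{*\}$. Each of these criteria implies $\mathbf{Bc}^*$.

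## 3. Learning with mixed queries

A query presents an index for an r.e. set $Q$. For the target $L$, a subset query asks whether $Q\subseteq L$, a superset query whether $Q\supseteq L$, and an equivalence query whether $Q=L$. The counterexamples are the elements of $Q-L$, $L-Q$ and $Q\mathbin\Delta L$, respectively.

There are three *modes*, ordered as $\mathbf{Res}<\mathbf{Arb}<\mathbf{Least}$. In these modes a negative answer comes with no counterexample (the query is *restricted*), an arbitrary one, or the least one.

**Definition 1.** A *budget* is a triple $u=(s,p,e)\in N^3$, and $|u|=s+p+e$. A learner with budget $u$ is a total algorithm that works in rounds. In each round it reads one symbol, may ask one query and receive the answer, and outputs a conjecture. It never asks more than $s$ subset, $p$ superset and $e$ equivalence queries.

It $J$-*learns* $L$ in mode $X$ if its conjectures $J$-converge to $L$ for every text for $L$ and all correct answers in mode $X$. The collection of classes learnable in this way is $X(u)J$.

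For example, $\mathbf{Res}(n,0,0)\mathbf{Ex}$ and $\mathbf{Least}(0,0,n)\mathbf{Bc}^*$ are $\mathbf{ResSubQ}^n\mathbf{Ex}$ and $\mathbf{LEquQ}^n\mathbf{Bc}^*$ of [7]. The learners we construct may reread the text, perform searches, or ask several queries in succession. They are put into the above form by buffering the text and repeating the last conjecture.

**Definition 2.** For $c\in N$, define $X^c(u)J$ in the same way, except that on the first $c$ occasions when a conjecture $j$ satisfies $W_j\not\subseteq L$, the learner is also given $\min(W_j-L)$.

Replies are counted whether or not their values are distinct, as in the description preceding [7, Definition 18]. With budget $(0,0,0)$, this is $\mathbf{LNC}^cJ$.

From now on, $u=(s,p,e)$ and $v=(s',p',e')$ are budgets, and $X,Y$ are modes.

**Definition 3.** Write $u\preceq v$ if
$$s\le s',\qquad p\le p',\qquad s+e\le s'+e',\qquad p+e\le p'+e'.$$
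Given $X,u,Y,v,J$, we say that

- *simulation holds* if $X(u)J\subseteq Y(v)J$;
- *separation holds* if $X(u)\mathbf{Ex}\not\subseteq Y^c(v)J$ for every $c\in N$.

Separation is a strong form of the failure of simulation.

**Theorem 4.** *Suppose $X\in\{\mathbf{Arb},\mathbf{Least}\}$ and $|u|\ge2$. Simulation holds in each of the following cases, and separation holds in all others:*

*(a) $X\le Y$ and $u\preceq v$;*

*(b) $J=\mathbf{Bc}^*$ and $s=e=0$;*

*(c) $J=\mathbf{Bc}^*$, $X\le Y$, $s=0$, $e\ge1$ and $(1,p,e-1)\preceq v$.*

**Theorem 5.** *Suppose $X=\mathbf{Res}$ or $|u|\le1$. Let $Y$ be any mode and let $d=\max(p-p',0)$. Consider the range*
$$p<p',\qquad s\le s',\qquad s<s'+e'<s+e. \tag{1}$$

*(a) Outside this range, simulation holds under the following condition, and separation holds otherwise:*
$$\begin{cases}u\preceq v,&\text{if }J\ne\mathbf{Bc}^*,\\ 2^ds\le s'\ \text{ and }\ 2^d(s+e)\le s'+e',&\text{if }J=\mathbf{Bc}^*.\end{cases}$$

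*(b) Within this range, simulation holds if $p'\ge s+2p+2e$. Separation holds if $|v|<s+e$, or if $J\neq\mathbf{Bc}^*$ and $p'+e'<p+e$.*

The range (1) is empty when $e\le1$. For any fixed $u$, part (b) leaves only finitely many budgets $v$ undecided.

**Corollary 6.** *For all $n,m,c\in N$:*

*(a) $\mathbf{Res}(n+1,0,0)\mathbf{Ex}\not\subseteq\mathbf{Least}^c(n,m,m)\mathbf{Bc}^*$;*

*(b) $\mathbf{Res}(1,n,0)\mathbf{Ex}\not\subseteq\mathbf{Least}^c(2^n-1,0,m)\mathbf{Bc}^*$;*

*(c) if $|u|=n+1$, then $\mathbf{Res}(u)\mathbf{Bc}^*\subseteq\mathbf{Res}(2^n,0,0)\mathbf{Bc}^*$.*

**Proof.** Apply Theorem 5(a). For (c), use $k2^{n+1-k}\le2^n$ with $k=s+e$. □

We use two results of Jain and Kinber. If $|u|\le1$, then $X(u)J$ does not depend on $X$ [7, Theorem 25]. Also, every class in $\mathbf{Least}(0,p,0)\mathbf{Bc}^*$ is $\mathbf{Bc}^*$-learnable without queries [7, Theorem 57].

A *history* $h$ of a learner $M$ is a finite initial sequence of rounds. It is *valid* for $L$ if its data belong to $L$ and its answers are correct for $L$. It is *quiet on* $Z$ if, after $h$, the learner asks no query on any sequence over $Z$. We write $h\tau$ for the extension of $h$ by a sequence $\tau$ on which no query is asked.

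If $h$ is not quiet on $Z$, we can *provoke* a query over $Z$ by presenting a shortest sequence over $Z$ that leads to one. The budget bounds how often this can be repeated along a history.

## 4. Simulations

**Proposition 7.** *If $X\le Y$ and $u\preceq v$, then $X(u)J\subseteq Y(v)J$.*

**Proof.** Replace each equivalence query after the first $e'$ by a subset query and a superset query about the same set. If both return counterexamples, pass on the smaller. This costs at most $\max(e-e',0)$ extra queries of each of the two types. □

**Lemma 8.** *Suppose a $\mathbf{Bc}^*$-learner computes its queries effectively from the data and answers, but uses the oracle $K$ to compute its conjectures. Then the oracle can be removed without changing the queries.*

**Proof.** Each conjecture $j$ is the limit of a sequence $j_0,j_1,\ldots$ computable from the data and answers so far. Output an index for $\bigcup_tW_{j_t,t}$, which is a finite variant of $W_j$. □

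**Theorem 9.** *(a) If $X\ne\mathbf{Res}$ and $e\ge1$, then $X(0,p,e)\mathbf{Bc}^*\subseteq X(1,p,e-1)\mathbf{Bc}^*$.*

*(b) Let $d=\max(p-p',0)$. If $2^ds\le s'$ and $2^d(s+e)\le s'+e'$, then $\mathbf{Res}(u)\mathbf{Bc}^*\subseteq\mathbf{Res}(v)\mathbf{Bc}^*$.*

**Proof.** Let $M$ be the given learner, $L$ the target, and $D$ the finite set of data seen so far. With oracle $K$, one can answer a superset query for the target $D$, including the least counterexample. For any fixed query, this answer is eventually the answer for $L$. By Lemma 8, we may use such answers in computing conjectures.

(a) Follow $M$ until its $e$-th equivalence query $Q$, if there is one. Ask whether $Q\subseteq L$ instead, and ask nothing afterwards. In each later round, let $S$ consist of $D-Q$ and the counterexample to this subset query, if one was received.

If $S=\emptyset$, conjecture $Q$. Otherwise, recompute the run of $M$ from the query $Q$ onwards, giving the counterexample $\min S$ and answering superset queries for $D$. Output the current conjecture of that run.

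If $Q=L$, then $S$ is always empty. If $Q\ne L$, then $\min S$ converges to a counterexample that is correct in mode $X$. This counterexample, followed by correct least answers, determines a valid run with finitely many queries. From some round on, the recomputed run agrees with it.

(b) Pass the first $p-d$ superset queries to the teacher. At every further superset query, split the run in two, one for each answer. Thus at most $2^d$ runs are followed on the input text.

Pass the subset queries of all runs to the teacher, and likewise the first $e'$ equivalence queries that arise. Answer each further equivalence query $Q$ by "no" in its run. In addition, ask whether $Q\subseteq L$, and *record* $Q$ if so. The number of subset queries is at most
$$2^ds+\max(2^de-e',0)\le s'.$$

If some recorded set contains $D$, conjecture the first such set. Otherwise, copy the conjecture of the unique run whose guessed superset answers are correct for $D$.

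Only finitely many sets $Q$ are queried in all the runs. Eventually, $D\subseteq Q$ is equivalent to $L\subseteq Q$ for each of them. If $L$ is recorded, the conjectures are therefore eventually correct. Otherwise, every supplied "no" to an equivalence query is correct, and the simulator eventually copies the valid run of $M$. □

The next simulation postpones equivalence queries until only one candidate remains to be tested.

**Theorem 10.** *Let $p^*=s+2p+2e$. For every $J$,*
$$\mathbf{Res}(s,p,e)J\subseteq\mathbf{Res}(s,p^*,1)J\cap\mathbf{Res}(s+1,p^*,0)J.$$

**Proof.** Conjecture $\emptyset$ until a number appears in the text. After that, one superset query decides any $\Sigma_1$ statement: query the set that is $N$ if the statement holds and is empty otherwise.

Maintain a history $h$ of the given learner $M$ and an index for a set $Z$. Initially $h$ is empty and $Z=N$. The invariants are:

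(i) $L\subseteq Z$;

(ii) $h$ is valid for $L$, unless $L=Z$.

Proceed as follows.

1. Use one superset query to decide whether $h$ is quiet on $Z$. If $h$ already contains $|u|$ queries, it is quiet and no test is needed.
2. If $h$ is quiet on $Z$, ask whether $Z=L$ or, equivalently, whether $Z\subseteq L$. If so, conjecture $Z$ forever. If not, continue $M$ after $h$ on the whole input text and copy its conjectures forever.
3. If $h$ is not quiet on $Z$, continue $M$ after $h$ on the whole text, copying its conjectures as long as it asks nothing. In parallel, search all sequences over the accumulating data for one that leads $M$ from $h$ to its next query.
4. If the search succeeds, extend $h$ by that sequence. Pass a subset or superset query to the teacher. Answer an equivalence query $Q$ by "no", ask the teacher whether $L\subseteq Q$, and if so replace $Z$ by $Z\cap Q$. Return to step 1.

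An answer supplied in step 4 is wrong only if $Q=L$. In that case $Z$ becomes $L$ and stays so. Hence the invariants hold, and the simulation succeeds if it reaches step 2.

Otherwise, it eventually stays in step 3. Then $h$ is quiet on $L$ but not on $Z$. Thus $L\ne Z$, so $h$ is valid for $L$ and the copied conjectures $J$-converge to $L$.

Step 1 uses at most $|u|$ superset queries in total, and step 4 uses at most $p+e$. □

## 5. Tools for diagonalization

Let $J$ be $\mathbf{Ex}^a$ or $\mathbf{Bc}^a$. A history that is quiet on $Z$ *locks* $M$ on $Z$ if all subsequent conjectures on sequences over $Z$ are indices of sets $=^aZ$ and, for $\mathbf{Ex}^a$, are all the same index.

**Lemma 11** (after [2,5]). *Suppose $M$ $J$-learns $Z$, and $h$ is valid for $Z$ and quiet on $Z$.*

*(a) For some $\tau$ over $Z$, the history $h\tau$ locks $M$ on $Z$.*

*(b) If this $h\tau$ is valid for $L\subseteq Z$ and $Z-L$ is infinite, then $M$ does not $\mathbf{Bc}^*$-learn $L$.*

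*(c) Suppose $P\subseteq Z$, $Z-P$ is infinite, and $h$ is valid for $P\cup F$ for all finite $F\subseteq Z$. Then $M$ fails to $\mathbf{Bc}^*$-learn one of these sets.*

**Proof.** If (a) failed, we could alternate extensions causing a wrong conjecture (or, for $\mathbf{Ex}^a$, a mind change) with successive elements of $Z$. This would give a text on which $M$ fails. For (b), follow $h\tau$ by a text for $L$: all further conjectures are finite variants of $Z$. For (c), apply (b) to $P\cup\mathrm{content}(\tau)$. □

Most of our constructions maintain a *position* $(h,P,U)$, in which $h$ is valid, with least counterexamples, for every $L\in[P,U]$. The set $U-P$ is nonempty and is partitioned into *cells*. Cells are singletons unless stated otherwise. Shrinking $[P,U]$ preserves validity. A query $Q$ is answered by one of the following rules.

- **One-cell rule.** Let $S$ be $Q-P$ for a subset query, $U-Q$ for a superset query, and the union of these sets for an equivalence query. If $S=\emptyset$, answer "yes"; this cannot happen for an equivalence query. Otherwise, answer "no" with $w=\min S$. If $w$ lies in a cell, delete that cell from $U$ when $w\in Q$, and add it to $P$ when $w\notin Q$.
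- **Freezing at $Z$.** Let $Z$ be the union of $P$ and some cells, and suppose the answer for $Z$ is "no" with least counterexample $w$. Give this answer. Of the cells meeting $\{0,\ldots,w\}$, add those inside $Z$ to $P$ and delete the others from $U$.
- **Dodging at $Z$.** For an equivalence query, take a union $Z$ of $P$ and some cells, and a singleton cell $\{j\}$ outside $Z$. Freeze at $Z$ if $j\in Q$, and at $Z\cup\{j\}$ otherwise.

**Lemma 12.** *Each rule gives an answer that is correct in mode $\mathbf{Least}$ throughout the new interval.*

**Proof.** In the one-cell rule, $S$ contains every counterexample for every $L\in[P,U]$, and the update makes $w$ a counterexample for all remaining $L$. After freezing at $Z$, all remaining $L$ agree with $Z$ up to $w$. Dodging freezes at a set that differs from $Q$ at $j$. □

Under the one-cell rule, a subset query never changes $P$, and a superset query never changes $U$. Dodging decides finitely many cells and leaves $P\subseteq Z\cup\{j\}$ and $Z\subseteq U$.

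**Definition 13.** A *frame* consists of an infinite recursive set $B$ and a computable injection $\gamma:N^2\to N-B$ that is increasing in both arguments. Put
$$C_i=\{\gamma(i,x)\mid x\in N\},\qquad\Omega=B\cup\bigcup_iC_i,\qquad A=B\cup\{\gamma(i,x)\mid i\ge3,\ x\in W_i\}.$$
The sets $C_i$ are *cylinders*, and the elements of $C_0$ are *markers*. An index $i\ge3$, and its cylinder, are *free* if $W_i=\emptyset$. An r.e. set $P\supseteq A$ is *thin* if $P-A$ is contained in finitely many cylinders.

Until Section 8, the frame is arbitrary and fixed. Every separating class will be a subclass of $[B,\Omega]$, and its learner will be computable from programs for $B$ and $\gamma$.

The next lemma expresses that a learner cannot recognize data from a suitable free cylinder as lying outside $A$.

**Lemma 14.** *There is a nonprincipal ultrafilter on $N$ with the following properties, where "most $i$" means all $i$ in some member of the ultrafilter. Most $i$ are free. Moreover, for every thin $P$, learner $M$ and history $h$:*

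*(a) if $h$ is quiet on $P$, then it is quiet on $P\cup C_i$ for most $i$;*

*(b) if $J\ne\mathbf{Bc}^*$ and $h$ locks $M$ on $P$, then for most $i$ the conjectures of $M$ after $h$, on any text for $P\cup C_i$, do not $J$-converge to $P\cup C_i$.*

**Proof.** A *task* consists of a thin set $P$ and an r.e. set $R$ of pairs $(D,E)$ of finite sets, none of which satisfies both $D\subseteq P$ and $E\cap P=\emptyset$. An index $i$ *meets* the task if it is free and no pair in $R$ satisfies
$$D\subseteq P\cup C_i,\qquad E\subseteq C_i-D. \tag{2}$$

Fix finitely many tasks. By the recursion theorem, there are arbitrarily large $i$ such that $W_i$ is enumerated as follows: search these tasks for a pair satisfying (2), and on the first success enumerate exactly $\{x\mid\gamma(i,x)\in D\}$.

Take such an $i\ge3$ with $C_i$ disjoint from all the sets $P-A$ involved. A success would give $P\cap C_i=A\cap C_i=D\cap C_i$. Then $D\subseteq P$ and $E\cap P=\emptyset$, which is excluded. So the search fails, $W_i=\emptyset$, and $i$ meets all the given tasks. Consequently, there is a nonprincipal ultrafilter in which every task is met by most $i$.

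For (a), use the pairs $(\mathrm{content}(\tau),\emptyset)$ such that $\tau$ leads $M$ from $h$ to a query.

For (b), we may assume by (a) that $h$ is quiet on $P\cup C_i$, and also that $P\cap C_i=\emptyset$. If $J=\mathbf{Ex}^a$, use the pairs $(\mathrm{content}(\tau),\emptyset)$ such that $M$ leaves its locked conjecture on $h\tau$. For most $i$, it then keeps an index for a finite variant of $P$.

If $J=\mathbf{Bc}^t$ with $t\in N$, use the pairs $(\mathrm{content}(\tau),E)$ such that $E$ consists of $t+1$ elements of the language conjectured on $h\tau$. For most $i$, each conjecture on a sequence $\tau$ over $P\cup C_i$ then contains at most $t$ elements of $C_i-\mathrm{content}(\tau)$. It therefore has infinitely many errors. □

## 6. Separations based on the number of queries

In each diagonalization, $M$ denotes a supposed learner for the class with budget $v$, and we start from the empty history.

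### 6.1. Subset and equivalence queries

**Theorem 15.** *(a) If $s'<s$, then $\mathbf{Res}(s,0,0)\mathbf{Ex}\not\subseteq\mathbf{Least}(v)\mathbf{Bc}^*$.*

*(b) If $s'\le s$ and $e'=0$, then $\mathbf{Res}(s,0,1)\mathbf{Ex}\not\subseteq\mathbf{Least}(v)\mathbf{Bc}^*$.*

*(c) If $s'+e'<s+e$, then $\mathbf{Arb}(s,0,e)\mathbf{Ex}\not\subseteq\mathbf{Least}(v)\mathbf{Bc}^*$.*

**Proof.** (a), (b). Let $m=2^s$ and $T_k=B\cup\bigcup_{i<k}C_i$. For (a), take the class
$$\{T_k\cup F\mid k<m,\ F\subseteq T_m\text{ finite}\}.$$
Since $C_i\subseteq T_k\cup F$ exactly when $i<k$, binary search finds $k$ with $s$ subset queries. The finite remainder is read from the text. For (b), add $T_m$ to the class and first test for it by an equivalence query.

For the diagonalization, maintain a position and numbers $a<b$ such that $P$ is a finite extension of $T_a$, and $U\supseteq T_b$ is a cofinite subset of $T_m$. Initially $P=B$, $U=T_m$ and $a=0$. Put $b=m-1$ in (a) and $b=m$ in (b).

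While $h$ is not quiet on $U$, provoke a query $Q$ over $U$, add the new data to $P$, and answer as follows.

1. For a superset query, use the one-cell rule.
2. For an equivalence query, which occurs only in (a), dodge at $T_b\cup P$ with a point of $C_{m-1}$.
3. For a subset query, let $k=\lfloor(a+b)/2\rfloor$. If $Q\subseteq T_k\cup P$, answer "yes", add $T_k$ to $P$, and set $a=k$. Otherwise, freeze at $T_k\cup P$ and set $b=k$.

Only step 3 changes $b-a$, and it leaves at least $\lfloor(b-a)/2\rfloor$. The bound on $s'$ therefore keeps $a<b$. At the end, Lemma 11(c), with $Z=T_b\cup P$, gives a contradiction.

(c) Let $n=s+e$. As in [7, Theorem 36], let
$$\mathcal M_n=\Big\{\Omega-\bigcup_{i\in S}C_i\ \Big|\ \mathrm{card}(S)\le n\Big\}.$$
A learner queries $\Omega$ with the known missing cylinders removed. Whether this is a subset or an equivalence query, it either identifies the target or reveals another missing cylinder. So $n$ queries suffice.

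For the diagonalization, use cylinders as cells, starting with $P=B$ and $U=\Omega$. While $h$ is not quiet on $U$, provoke a query over $U$, add to $P$ the cylinders meeting the new data, and apply the one-cell rule.

At the end, fewer than $n$ cylinders have been deleted and finitely many added. Let $h\tau$ lock $M$ on $U$, and choose a cylinder $C_i\subseteq U-P$ that avoids $\tau$. By Lemma 11(b), $M$ fails on $U-C_i\in\mathcal M_n$. □

### 6.2. Superset and equivalence queries

Each of the next three proofs has two cases. In the *plain case*, the equivalence queries of $M$ are counted. In the *junk case*, languages carry an additional finite subset of $C_1$. This lets us dodge equivalence queries without counting them.

**Theorem 16.** *Suppose $J\ne\mathbf{Bc}^*$. If $p'+e'<p+e$ or $p'<p$, then $\mathbf{Res}(0,p,e)\mathbf{Ex}\not\subseteq\mathbf{Least}(v)J$.*

**Proof.** In the plain case, let $n=p+e>p'+e'$. In the junk case, let $n=p>p'$.

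Put $Z_y=A\cup D_y\cup\{\gamma(0,y)\}$. Say that $Z_y$ has *rank* $r$ if it is a subset of $\Omega$ with exactly $2r+2$ markers, of which $\gamma(0,y)$ is the largest. The class consists of all $Z_y$ and $Z_y\cup C_i$, where $i\ge3$ and $Z_y$ has rank less than $n$. In the junk case, any finite subset of $C_1$ may be added.

*Learnability.* Each time the number of markers seen reaches a positive even number, take the largest one, $\gamma(0,y)$. In the plain case, ask about $Z_y$ by a superset or equivalence query. In the junk case, ask the superset query $Z_y\cup C_1$.

There are at most $n$ queries, and the last uses the right $y$. If its answer is "yes", then $L=Z_y\cup(L\cap C_1)$. Otherwise, the least element of $L-(Z_y\cup C_1)$ can be found in the limit, and it reveals $i$. The finite set $L\cap C_1$ is read from the text.

*Diagonalization.* We keep $P$ a finite extension of $A$, and $U$ a cofinite subset of $\Omega$. If $P$ has at most $2r+1$ markers, we can *relabel* it to rank $r$ as follows. Add markers from $U$ until there are $2r+1$. Then add a larger marker $\gamma(0,y)\in U$ such that $A\cup D_y$ is the set just obtained. Arbitrarily large such $y$ exist, because $D_y$ may be padded with elements of $B$.

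Start with $U=\Omega$ and with $P=A$ relabelled to rank $0$. While $h$ is not quiet on $P$, provoke a query over $P$ and answer as follows.

1. For a subset query, use the one-cell rule.
2. For a superset query, or an equivalence query in the plain case, use the one-cell rule and relabel to the next rank.
3. For an equivalence query in the junk case, dodge at $P$ with a point of $C_1$.

The one-cell rule adds at most one marker, so relabelling is always possible. Step 2 occurs fewer than $n$ times. Hence the final $P$ is thin and belongs to the class.

Let $h\tau$ lock $M$ on $P$. For almost all $i$, the language $P\cup C_i$ belongs both to the class and to $[P,U]$. This contradicts Lemma 14(b). □

For learners with counterexamples, nearly the same bounds hold against $\mathbf{Bc}^*$.

**Theorem 17.** *Suppose $s+e\ge1$. Let $\varepsilon=1$ if $s=0$, and $\varepsilon=0$ otherwise. If $p'+e'<p+e-\varepsilon$ or $p'<p$, then $\mathbf{Arb}(u)\mathbf{Ex}\not\subseteq\mathbf{Least}(v)\mathbf{Bc}^*$.*

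**Proof.** In the plain case, let $n=p+e-\varepsilon>p'+e'$. The class consists of the languages
$$A\cup C_{i_1}\cup\cdots\cup C_{i_{n-1}}\cup G,$$
where $i_1<\cdots<i_n$ are free, and $G$ is either $H=C_{i_n}$ or a nonempty finite subset of $H$.

In the junk case, let $n=p>p'$. Here we take instead $H=\{\gamma(i_n,\langle y,x\rangle)\mid x\in N\}$ for any $y$, and add $\{\gamma(1,x)\mid x\in D_y\}$ to the language.

*Learnability.* Reserve one subset query if $s\ge1$, and one equivalence query otherwise. Let $S$ be the set of indices discovered so far.

In the plain case, while $\mathrm{card}(S)<n$, ask about $A\cup\bigcup_{i\in S}C_i$ by a superset or equivalence query. The answer is "no". A counterexample outside the known cylinders reveals a new index. A counterexample inside a known cylinder shows that this cylinder is $C_{i_n}$ and that $G$ is finite. In that event no more queries are needed: the other indices are the free $i<i_n$ with $L\cap C_i\ne\emptyset$, and these can be found in the limit.

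In the junk case, use superset queries, with $C_1$ added to the queried set. They reveal all $n$ indices, and the counterexample in $C_{i_n}$ reveals $y$.

Once all indices are known, use the reserved query on the language with $G=H$. If the answer is "no", read the finite set $G$ from the text.

*Diagonalization.* The cells are the free cylinders and, in the junk case, the points of $C_1$. Start with $P=A$, and let $U$ be the union of $A$ and all cells. While $h$ is not quiet on $P$, provoke a query over $P$. Apply the one-cell rule, except that in the junk case equivalence queries are dodged at $P$ with a point of $C_1$.

At the end, $P$ is thin and contains $k<n$ free cylinders, and only finitely many cells have been deleted. Apply Lemma 14(a) successively $n-k$ times. This gives free cylinders inside $U$, with increasing indices above those already used, such that $h$ is quiet on their union with $P$.

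Add all but the last of them to $P$, and let the last be $C_{i_n}$. In the junk case, let $y$ describe $P\cap C_1$. Add one point of the corresponding $H$ to $P$. Lemma 11(c), with $Z=P\cup H$, gives a contradiction. □

### 6.3. The exponential trade-off

**Theorem 18.** *We have $\mathbf{Res}(u)\mathbf{Ex}\not\subseteq\mathbf{Least}(v)\mathbf{Bc}^*$ in each of the following cases:*

*(a) $p'\le p$ and $s'+e'<2^{p-p'}(s+e)$;*

*(b) $p'\le p$ and $s'<2^{p-p'}s$;*

*(c) $|v|<s+e$.*

**Proof.** Part (a) is the plain case, with $n=s+e$ and $n'=s'+e'$. Part (b) is the junk case, with $n=s$ and $n'=s'$. In both cases,
$$(n'+1)2^{p'}\le n2^p. \tag{3}$$
Define
$$f(z)=\min\big(2^p-1,\ \lfloor\mathrm{card}(W_z^K)/n\rfloor\big),$$
with value $2^p-1$ if $W_z^K$ is infinite.

Put $P_{i,y}=B\cup D_y\cup\{\gamma(0,\langle i,y\rangle)\}$. Say that this set has *name* $z$ and *rank* $r$ if it is a subset of $\Omega$, meets $C_2$ exactly in $\gamma(2,z)$, and has exactly $2r+2$ markers, of which $\gamma(0,\langle i,y\rangle)$ is the largest.

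The class $\mathcal L$ consists of the sets $P_{i,y}\cup G$ such that

- $i\ge3$, and $G$ is $C_i$ or a finite subset of $C_i$;
- $P_{i,y}$ has a name $z$ and a rank $r$ with $\lfloor r/n\rfloor=f(z)$.

In the junk case, any finite subset of $C_1$ may be added.

Intuitively, a query is needed when the last marker has arrived. There are $n2^p$ possible ranks, and $p$ superset queries reduce them to $n$.

**Claim 19.** $\mathcal L\in\mathbf{Res}(u)\mathbf{Ex}$.

**Proof.** Wait for the name $z$. For $1\le k<2^p$, the statement $f(z)<k$ says that $\mathrm{card}(W_z^K)<kn$. It can thus be written effectively as $\forall x\,\exists t\,R(x,t)$ with $R$ recursive. The r.e. set $\{x\mid\forall x'\le x\ \exists t\,R(x',t)\}$ is $N$ if the statement is true, and finite otherwise. Since the target is infinite, one superset query decides the statement. Binary search therefore finds $f(z)$ with $p$ queries.

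Now reread the text. Whenever the number of markers reaches $2r+2$ with $\lfloor r/n\rfloor=f(z)$, decode $i,y$ from the largest marker. In the plain case, ask about $P_{i,y}\cup C_i$ by a subset or equivalence query. In the junk case, ask whether $C_i\subseteq L$.

There are at most $n$ such queries, and the last decides whether $G=C_i$. The target is then a finite extension of a known recursive set, either $B$ or $B\cup C_i$. □

**Claim 20.** $\mathcal L\notin\mathbf{Least}(v)\mathbf{Bc}^*$.

**Proof.** We describe a procedure with oracle $K$ and input $z$ that enumerates a set of numbers. The oracle cannot decide superset queries, so the procedure answers "yes" provisionally and backtracks when it finds a counterexample.

The procedure maintains $h,P,U$, an index $i$, a counter $r$, and a list of pending records. The set $P$ is a finite extension of $B$, and $U$ is a finite variant of $\Omega-C_2$. Both are stored by finite descriptions. Two operations are used.

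- To *relabel*, choose $i\ge3$ with $C_i\subseteq U-P$. Add markers from $U$ until $P$ has $2r+1$ of them. Then add a larger marker $\gamma(0,\langle i,y\rangle)\in U$ such that $B\cup D_y$ is the set just obtained.
- To *advance*, enumerate $r$, increase $r$ by one, and relabel.

Initially $r=0$, $P=B\cup\{\gamma(2,z)\}$ and $U=(\Omega-C_2)\cup P$. Relabel, and proceed as follows.

**Step 1.** While $h$ is not quiet on $P\cup C_i$, provoke a query $Q$ over this set, add the new data to $P$, and answer as follows.

- For a subset query, or an equivalence query in the plain case, apply the one-cell rule and advance.
- For an equivalence query in the junk case, dodge at $P\cup C_i$ with a point of $C_1$.
- For a superset query, save a pending record of $P$, $U$, $Q$ and the interaction up to this query. Answer "yes".

**Step 2.** Search the pending records in parallel for one whose saved sets satisfy $U\not\subseteq Q$. If one is found, restore the state saved in it, and discard it and all later records. Do not restore $r$. Answer $Q$ by the one-cell rule, which now gives "no". Advance, and return to Step 1.

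These operations are effective in $K$. Indeed, failure of quietness and nonemptiness of $Q-P$ are $\Sigma_1$ statements, and membership in $Q$ is decidable in $K$. Before an advance, $P$ has at most $2r+3$ markers, so relabelling is possible. After each completed operation on a query, the following invariants hold.

(i) If $U\subseteq Q$ for the saved sets of every pending record, then $h$ is valid throughout the current interval $[P,U]$.

(ii) $P$ is a set $P_{i,y}$ of name $z$ and rank $r$, extended by finitely many points of $C_i$ and, in the junk case, of $C_1$. Also, $C_i\subseteq U$.

We next bound $r$. Form a string of $p'$ bits whose $j$-th bit is $1$ exactly when $h$ contains a $j$-th superset query answered "no". Step 1 does not change this string. A success in Step 2 changes a $0$ to $1$ and preserves all earlier bits, so it increases the string lexicographically.

Hence Step 2 succeeds at most $2^{p'}-1$ times. Step 1 is executed at most $2^{p'}$ times, and each execution terminates after at most $n'$ advances. By (3), the final counter satisfies
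$$r\le n'2^{p'}+2^{p'}-1<n2^p.$$

By the recursion theorem relative to $K$, choose $z$ such that $W_z^K$ is the set enumerated on input $z$. Then $\mathrm{card}(W_z^K)=r$, so $f(z)=\lfloor r/n\rfloor$.

The procedure eventually searches forever in Step 2. Thus $h$ is quiet on $Z=P\cup C_i$ and, by (i), is valid throughout $[P,U]$. By (ii), the set $Z$ and all sets $P\cup F$ with $F\subseteq Z$ finite belong to $\mathcal L\cap[P,U]$. This contradicts Lemma 11(c). □

For (c), use the plain class with $n=s+e$ and with $p$ replaced by $0$, so that $f$ is identically zero. Fix any $z$ and carry out Step 1 non-effectively, answering every query by the one-cell rule and then advancing. The final rank is at most $|v|<n$, and Lemma 11(c) applies as before. □

## 7. Separations based on the type of counterexamples

In this section we assume that $|u|\ge2$, and that $J\ne\mathbf{Bc}^*$ if $s+e=0$. Then at least one of the following cases applies:

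- (I) $s+e\ge2$;
- (II) $p\ge1$ and $s+e\ge1$;
- (III) $p\ge2$ and $J\ne\mathbf{Bc}^*$.

### 7.1. Arbitrary counterexamples against none

**Theorem 21.** *Under these assumptions, $\mathbf{Arb}(u)\mathbf{Ex}\not\subseteq\mathbf{Res}(v)J$ for every $v$.*

**Proof.** In case (I), put $L_i=\Omega-C_i$ and $Z=\Omega$, and use the class $\mathcal M_2$. In the other cases, put $L_i=A\cup C_i$ and $Z=A$. In case (II), use the plain class of Theorem 17 with $n=1$. Learners for these two classes were given above. In case (III), use $\{L_i\cup L_j\mid i,j\text{ free}\}$, allowing $i=j$. Here the superset query $A$ reveals one index $i$, and the superset query $L_i$ reveals the other, if there is one.

For the diagonalization, provoke queries over $Z$ until the history $h$ is quiet on $Z$. Give each query the yes/no answer that is correct for $L_i$ for most $i$. Then $h$ is valid for $L_i$ for most $i$. All its equivalence queries are answered "no", since the $L_i$ with $i$ free are distinct.

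Fix a free $i$ such that $h$ is valid for $L_i$ and quiet on $L_i$. In cases (II) and (III), this uses Lemma 14(a). Let $h\tau$ lock $M$ on $L_i$.

*Case (I).* We check that $h\tau$ is valid for $L_i\cap L_j$ for most $j$. Positive subset answers hold for both languages, and hence for their intersection. Negative subset answers and positive superset answers pass from $L_i$ to its subsets. The data, and one witness for each negative superset answer, avoid $C_j$ for almost all $j$. Finally, each equivalence query equals $L_i\cap L_j$ for at most one $j$. Lemma 11(b) now gives a contradiction.

*Case (II).* A subset query answered "yes" lies in $L_i\cap L_j=A$ for some $j\ne i$. Choose a nonempty finite $F_0\subseteq C_i$ such that $A\cup F_0\not\subseteq Q$ for every query $Q$ in $h$ with $L_i\not\subseteq Q$. Then $h$ is valid for $A\cup F$ whenever $F_0\subseteq F\subseteq C_i$ and $F$ is finite. This contradicts Lemma 11(c).

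*Case (III).* We check that $h\tau$ is valid for $L_i\cup L_j$ for most $j$. Positive superset answers hold for both languages. The data, positive subset answers and negative superset answers pass from $L_i$ to its supersets. One witness for each negative subset answer avoids $C_j$ for almost all $j$. Each equivalence query excludes at most one free $j$. Lemma 14(b), with $P=L_i$, gives a contradiction. □

### 7.2. Least counterexamples against arbitrary ones

**Theorem 22.** *Under the same assumptions, $\mathbf{Least}(u)\mathbf{Ex}\not\subseteq\mathbf{Arb}(v)J$ for every $v$.*

**Proof.** In cases (I) and (II), let $\mathcal G$ consist of $N$ and all finite sets. This class is **Ex**-learnable with one restricted subset or equivalence query. By Lemma 11(c), it is not $J$-learnable without queries. In case (III), use Theorem 16 to fix a class $\mathcal G\in\mathbf{Res}(0,1,0)\mathbf{Ex}$ that is not $J$-learnable without queries.

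Let $m=4^{|v|}$, and choose $i_0$ with $\gamma(i_0,0)>\gamma(0,m)$. For $1\le k\le m$, write $G^{(k)}=\{\gamma(i_0+k,x)\mid x\in G\}$. Put $\mu_k=\gamma(0,k-1)$ in case (I), and $\mu_k=\gamma(0,m-k)$ otherwise. Define
$$T_0=B,\qquad T_k=T_{k-1}\cup\{\mu_k\}\cup N^{(k)}.$$
The class consists of the languages $T_{k-1}\cup\{\mu_k\}\cup G^{(k)}$ with $1\le k\le m$ and $G\in\mathcal G$.

*Learnability.* In case (I), ask about $B\cup C_0$ by a subset or equivalence query. The least counterexample is $\gamma(0,k)$. In the other cases, the superset query $N-C_0$ has least counterexample $\mu_k$. So one query reveals $k$. Now run the one-query learner for $\mathcal G$ on the decoded data, translating each queried or conjectured set $Q$ into $T_{k-1}\cup\{\mu_k\}\cup Q^{(k)}$.

*Diagonalization.* Maintain a history $h$ that is valid in mode **Arb** throughout $[T_a,T_b]$, where $b-a=4^{|v|-j}$ and $j$ is the number of queries in $h$. Initially $a=0$ and $b=m$.

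If $h$ is not quiet on $T_{a+1}$, then $j<|v|$, so $b-a=4g$ for an integer $g\ge1$. Provoke a query $Q$ over $T_{a+1}$. Choose $k\in\{a+2g,a+3g\}$ with $T_k\ne Q$, and answer correctly for $T_k$. There are two possibilities.

- A positive subset answer, or a counterexample belonging to $T_k$, remains correct throughout $[T_k,T_{k+g}]$.
- A positive superset answer, or a counterexample outside $T_k$, remains correct throughout $[T_{k-g},T_k]$.

Pass to the corresponding interval. Its languages contain the new data, since $k-g\ge a+1$.

Eventually $h$ is quiet on $T_{a+1}$ and valid throughout $[T_a,T_{a+1}]$. Given a text for $G\in\mathcal G$, we can generate a text for $T_a\cup\{\mu_{a+1}\}\cup G^{(a+1)}$ and feed it to $M$ after $h$. Decoding the part of each conjecture in $C_{i_0+a+1}$ then $J$-learns $\mathcal G$ without queries, a contradiction. □

## 8. Adding negative counterexamples to conjectures

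The next theorem extends [7, Theorem 43] to all of our separations.

**Theorem 23.** *In each of Theorems 15–18, 21 and 22, the right-hand side $Y(v)J$ may be replaced by $Y^c(v)J$, for any $c\in N$.*

**Proof.** Let $\mathcal L(B,\gamma)$ be the separating class in the frame $(B,\gamma)$. Put $k=|v|+c+1$, and call the elements of $\mathrm{CYL}_1$ *flags*. The new class has two parts.

The *preliminary* languages are the sets $(\mathrm{CYL}_0-E)\cup F$, where $E\subseteq\mathrm{CYL}_0$ has exactly $k$ elements, and $F$ is finite, is disjoint from $\mathrm{CYL}_0$, and has fewer than $k$ flags.

For $y=\langle i,\langle a,b\rangle\rangle$ with $i\ge2$, put
$$B_y=(\mathrm{CYL}_0-D_a)\cup D_b\cup\{\langle1,y\rangle\},\qquad\gamma_y(j,x)=\langle i,\langle j,x\rangle\rangle.$$
Call $y$ *admissible* if $B_y$ is disjoint from $\mathrm{CYL}_i$ and has exactly $k$ flags, of which $\langle1,y\rangle$ is the largest. Then $(B_y,\gamma_y)$ is a frame. The second part of the class is the union of $\mathcal L(B_y,\gamma_y)$ over all admissible $y$.

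*Learnability.* While fewer than $k$ flags have appeared, ask nothing. Conjecture the preliminary language in which $E$ consists of the $k$ least unseen elements of $\mathrm{CYL}_0$, and $F$ consists of the data outside $\mathrm{CYL}_0$. If $k$ flags appear, decode $y$ from the largest and run the learner for $\mathcal L(B_y,\gamma_y)$ on the whole text. That learner is computable from $y$.

*Diagonalization.* Suppose $M$ learns the new class under $Y^c(v)J$. Consider all positions reachable from the empty history, with $P=\emptyset$ and $U=N$, by rounds of the following form.

1. Present an element of $P\cup(U\cap\mathrm{CYL}_0)$ and add it to $P$.
2. Answer a query, if any, by the one-cell rule. In mode **Res**, withhold the counterexample.
3. If fewer than $c$ counterexamples to conjectures have been given, treat the conjecture as a subset query under the one-cell rule. Give the counterexample if there is one.

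An *event* is a query or a counterexample to a conjecture. There are fewer than $k$ events. Hence $U$ omits fewer than $k$ numbers, and the finite set $P$ has fewer than $k$ flags. Choose a reachable position $(h,P,U)$ with the greatest number of events.

We claim that all $c$ counterexamples have been given in $h$. Otherwise, choose a preliminary language $L\in[P,U]$ with $L\subseteq P\cup\mathrm{CYL}_0$, and continue by presenting its elements. By maximality, no further event occurs. Every further conjecture is therefore contained in the current finite set $P\subseteq L$. This is a valid run on which $M$ fails to learn the infinite language $L$, which proves the claim.

Add flags from $U$ until $P$ has $k-1$ of them. Let $D_a=\mathrm{CYL}_0-U$ and $D_b=P$. For sufficiently large $i$, the number $y=\langle i,\langle a,b\rangle\rangle$ is admissible and
$$\mathcal L(B_y,\gamma_y)\subseteq[B_y,\ B_y\cup\mathrm{CYL}_i]\subseteq[P,U].$$
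After $h$, the learner receives no more counterexamples to conjectures. Its continuation therefore shows that $\mathcal L(B_y,\gamma_y)\in Y(v)J$, a contradiction. □

## 9. Proofs of the main theorems

A separation is preserved by enlarging $u$, strengthening $X$, weakening $Y$, or replacing $\mathbf{Bc}^*$ on the right by another $J$. By Theorem 23, all the results of Sections 6 and 7 give separation in the sense of Definition 3.

**Proof of Theorem 4.** Case (a) is Proposition 7, and case (b) is [7, Theorem 57]. Case (c) follows from Theorem 9(a) and Proposition 7.

Suppose none of these cases applies. If $X>Y$, use Theorem 21 or 22. If $s>s'$ or $s+e>s'+e'$, use Theorem 15. We may thus assume that $X\le Y$, $s\le s'$ and $s+e\le s'+e'$.

For $J\ne\mathbf{Bc}^*$, one of the other two inequalities defining $u\preceq v$ fails, and Theorem 16 applies.

For $J=\mathbf{Bc}^*$, we have $s+e\ge1$. Theorem 17 applies unless $p\le p'$ and $p+e-\varepsilon\le p'+e'$. If these inequalities held, we would have $u\preceq v$ when $s\ge1$ or $e\le e'$. When $s=0$ and $e>e'$, we would have $s'\ge1$ and $(1,p,e-1)\preceq v$. Both outcomes have been excluded. □

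**Proof of Theorem 5.** By [7, Theorem 25], we may assume $X=\mathbf{Res}$. The simulations in (a) are Proposition 7 and Theorem 9(b). Suppose now that (1) and the condition in (a) both fail.

If $s>s'$, use Theorem 15(a). If $J\ne\mathbf{Bc}^*$ and either $p>p'$ or $p+e>p'+e'$, use Theorem 16. If $J=\mathbf{Bc}^*$ and $p'\le p$, use Theorem 18(a) or (b).

In every remaining case, $s\le s'$ and $s'+e'<s+e$, so $e'<e$. Also $p<p'$; for $J\ne\mathbf{Bc}^*$, this follows from $p+e\le p'+e'$. Since (1) fails, $s'=s$ and $e'=0$. Theorem 15(b) applies.

In the range (1), either $e'\ge1$ or $s'\ge s+1$. So the simulation in (b) follows from Theorem 10. The separations in (b) follow from Theorems 18(c) and 16. □

## 10. Conclusion

For learners with counterexamples, four linear inequalities and the order of the modes govern simulation between finite budgets. The only exceptions concern budgets with at most one query and the two $\mathbf{Bc}^*$ cases in Theorem 4. Restricted queries behave differently. Under $\mathbf{Bc}^*$, each superset query withheld doubles the number of other queries required. Under every criterion, sufficiently many extra superset queries reduce the number of equivalence queries required to one.

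We have not found the exact cost of this last reduction, and this is the gap in Theorem 5(b). For example, for $e\ge2$, the least $p'$ with $\mathbf{Res}(0,0,e)\mathbf{Bc}^*\subseteq\mathbf{Res}(1,p',0)\mathbf{Bc}^*$ lies between $e-1$ and $2e$. We have also not classified budgets with unbounded entries, or simulations of learners that themselves use counterexamples to conjectures.
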